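# How many dimensions can contrastive learning keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensional collapse is usually blamed on excessive augmentation or on a bias of the optimizer. We prove that, for a linear head on high-dimensional features, it is the generic behavior of the contrastive loss itself. Take bounded features in $\mathbb R^d$, produced by any data, augmentation and fixed backbone, and add a small Gaussian component with generic covariances. Then *every stationary point* of the exact InfoNCE loss with $N$ negatives and weight decay $\gamma$ keeps at most a fraction $O((\log(Nd/\gamma)/d)^{1/5})$ of the dimensions. Under additive augmentation and small $\gamma$, the threshold is sharp for every data distribution: the fraction kept by local minima vanishes if and only if $\log(N/\gamma)=o(d)$. On both sides of this threshold the origin is unstable in all directions. We prove a corresponding result for SimCLR without weight decay, in which the inverse temperature takes the role of $\log N$. The proofs rest on a uniform version of the non-crossing rule for eigenvalues.

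## 1 Introduction

Contrastive methods often learn embeddings that occupy a small subspace of the available space (Hua et al., 2021; Jing et al., 2022). The effect was already visible in the spectrum of the linear projection head of SimCLR (Chen et al., 2020). It is surprising, because negative samples are there to spread the embedding out.

Ziyin, Lubana, Ueda and Tanaka (2023) proposed a landscape explanation. They considered a head $W$ on fixed features, used rotation symmetry to expand the loss to fourth order at $W=0$, and solved the truncated model for Gaussian data. Without normalization, a direction collapses in their theory when it is stable at the origin. Plain InfoNCE should therefore keep every direction, and weight decay should remove only those whose variance is small compared with the decay coefficient. This leaves open what happens for the exact loss and for non-Gaussian features.

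We answer this question in high dimension, and the answer cannot be read off at the origin. Our thesis is: *rotation symmetry makes a stationary point of high rank require a highly degenerate eigenvalue, and a contrastive loss can create this degeneracy only by concentrating on exponentially rare samples.* For arbitrary bounded features with a small generic perturbation, we show that

1. InfoNCE with weight decay, a down-weighted entropy term, or a fixed output scale has rank $o(d)$ at all stationary points when the number of negatives is subexponential in $d$;
2. for additive augmentation and small weight decay, exponentially many negatives restore full rank, whatever the data;
3. SimCLR collapses at fixed temperature for every batch size and without regularization, provided the features have bounded covariance.

## 2 Related Works

**Collapse in contrastive learning.** Jing et al. (2022) write the InfoNCE gradient as $W$ times a weighted covariance and study the dynamics with that covariance frozen. Tian (2022) derives this form for a family of losses. We use the same identity, but control the weighted covariance for all $W$ at once.

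The closest rank results are those of Ziyin et al. (2023) and Torralba and Weiss (2026). The former show, in the quartic model, that normalization makes collapse depend on the relative strength of the features. The latter solve a normalized Gaussian surrogate of the infinite-batch loss by water-filling and note that the optimum is typically of low rank. Both anticipate that features compete for a limited budget, and both rely on losses determined by second moments. We know of no earlier sublinear rank bound for all stationary points of the exact loss with general features.

LeCun (2022) argued informally that contrastive methods may need exponentially many negatives. Corollary 1 gives a precise sense in which they do.

**Generic rank bounds.** An $r$-fold zero eigenvalue imposes $r(r+1)/2$ conditions on a symmetric matrix (von Neumann and Wigner, 1929). This count underlies the $O(\sqrt m)$ rank bound for semidefinite programs with $m$ constraints (Barvinok, 1995; Pataki, 1998). Bhojanapalli et al. (2018) and Pumir et al. (2018) make it quantitative by combining a net with an eigenvalue overcrowding estimate, of the kind proved by Nguyen (2018).

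We borrow that scheme. Its usual form is vacuous here, because the gradients of a population loss can span all symmetric matrices. The new step is to replace the number of constraints by a Gaussian width, and to show that this width is small for every feature distribution.

## 3 A Non-Crossing Theory of Collapse

Let $(\phi_0,\phi_+)$ be the backbone features of two views of a sample. Their joint law is arbitrary, subject to equal marginals and $|\phi_0|^2\le d$, which is the scale of layer normalization. The head $W\in\mathbb R^{d_1\times d}$ receives
$$x_0=\phi_0+\zeta_0+\xi_0,\qquad x_+=\phi_++\zeta_0+\xi_+ .$$
Here $\zeta_0\sim\mathcal N(0,A)$ is part of the data and $\xi_0,\xi_+\sim\mathcal N(0,C)$ are part of the augmentation. These three vectors are independent of each other and of the features. The negatives $x_j=\phi_j+\zeta_j+\xi_j$, $1\le j\le N$, are independent copies of $x_0$. Taking $\phi=0$ gives the Gaussian model of Ziyin et al. (2023).

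A GOE matrix is a standard Gaussian vector in the space of symmetric $d\times d$ matrices with the Frobenius inner product.

**Assumption 1.** *For some $\varepsilon\in(0,1]$ and fixed matrices $\varepsilon I\preceq\bar A,\bar C\preceq I$,*
$$A=\bar A+\frac{\varepsilon}{6\sqrt d}Z_A,\qquad C=\bar C+\frac{\varepsilon}{6\sqrt d}Z_C,$$
*where $Z_A,Z_C$ are independent GOE matrices, drawn once before training.*

With $\bar A=\bar C=\varepsilon I$, this is an arbitrarily small perturbation of arbitrary features. The word *generically* refers throughout to one event of probability at least $1-5e^{-d}$ over $(Z_A,Z_C)$. On this event $\frac\varepsilon2I\preceq A,C\preceq2I$. The event does not depend on the loss, its hyperparameters or $d_1$.

Expectations and $L^p$ norms $\|\cdot\|_p$ are taken over the batch. The letters $c,K$ and the symbol $\lesssim$ involve absolute constants, which may change from line to line; parameter subscripts indicate further dependence. With $s_1\ge s_2\ge\cdots$ the singular values of $W$, put
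$$T_r(W)=\sum_{i\ge r}s_i^2,\qquad R(h)=d\Big(\frac{h}{\varepsilon^2d}\Big)^{1/5}.$$
Table 1 summarizes the upper bounds.

| Loss | Fraction of dimensions kept at any stationary point |
|---|---|
| InfoNCE + weight decay $\gamma$ | $(\log(2Nd/\gamma)/d)^{1/5}$ |
| $\beta$-InfoNCE, $\beta<1$ | $(\log(2N/(1-\beta))/d)^{1/5}$ |
| InfoNCE with mean squared output norm $\rho$ | $((\log 2N+\rho)/d)^{1/5}$ |
| SimCLR at temperature $\tau$, any $N$ | $(1/(\tau d))^{1/5}$ |

*Table 1: Upper bounds, up to factors depending on $\varepsilon$. The first three rows bound the exact rank. The last bounds the stable rank for sub-Gaussian features; Theorem 4 also treats the exact rank.*

### 3.1 Landscape of a Rotation-Invariant Loss

Every loss below depends on $W$ only through $W^TW$. Its gradient has the form $WS$, where
$$S=\sum_{i,j\in\{0,+,1\}}\mathbb E[\omega_{ij}\,x_ix_j^T]+\gamma I \tag{1}$$
and $\omega_{ij}=\omega_{ji}$ are scalar weights that depend on $W$ and on the batch.

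At a stationary point of rank $r$, the matrix $S$ has $r$ zero eigenvalues. A count of parameters does not forbid this, since $S$ moves with $W$. However, $W$ moves $S$ only by reweighting samples, and the matrices reachable by moderate reweighting form a thin set. Our first result says that a thin set cannot undo the repulsion of eigenvalues.

**Proposition 1** (Uniform non-crossing). *Let $Z$ be GOE. Let $\mathcal S$ be a fixed bounded set of symmetric matrices with Gaussian width $w=\mathbb E_Z\sup_{S\in\mathcal S}\langle Z,S\rangle$. Suppose that $K(1+(w\sqrt d)^{2/5})\le r\le d$. With probability at least $1-e^{-r^2}$, every matrix in $Z+\mathcal S$ has fewer than $r$ eigenvalues of modulus at most $cr/\sqrt d$.*

This gives a bound that holds for all weights simultaneously.

**Theorem 1.** *Generically, the following holds for every integer $p\ge2$, every $\gamma\in\mathbb R$ and all random variables $\omega_{ij}$ in (1), which may depend on $A$ and $C$. Put*
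$$\Lambda=\max_{i,j}\|\omega_{ij}\|_{p/(p-1)},\qquad \kappa=|\mathbb E\omega_{0+}|+\Big|\sum_i\mathbb E\omega_{ii}\Big|,$$
*and suppose that $\Lambda<\infty$ and $\kappa>0$. If $K\,R(p\Lambda^2/\kappa^2)\le r\le d$, then every $W$ satisfies*
$$\|WS\|_F\ \ge\ c\,\varepsilon\kappa\,\frac rd\,\sqrt{T_r(W)} . \tag{2}$$
*In particular, $WS=0$ implies $\operatorname{rank}W\lesssim R(p\Lambda^2/\kappa^2)$.*

The parameter $p$ measures how strongly the weights concentrate. If $0\le Y\le M$, then
$$\|Y\|_{p/(p-1)}\le \mathbb EY\cdot(M/\mathbb EY)^{1/p}. \tag{3}$$
Weights that exceed their mean by a factor $e^h$ therefore cost only $p\approx h$.

### 3.2 Landscape of InfoNCE

Let $z_j=-\frac12|W(x_0-x_j)|^2$ for $j\in\{+,1,\dots,N\}$, and let $P_j$ be the softmax of these scores. Consider
$$L(W)=\mathbb E\Big[-z_++\beta\log\Big(e^{z_+}+\sum_{j=1}^Ne^{z_j}\Big)\Big]+\frac\gamma2\|W\|_F^2+\psi\big(\mathbb E|Wx_0|^2\big), \tag{4}$$
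where $0<\beta\le1$, $\gamma\ge0$ and $\psi$ is differentiable. This family contains InfoNCE, together with the $\beta$-InfoNCE and the normalization penalty of Ziyin et al. (2023). Nothing is truncated.

Let $\pi(W)=\mathbb E\sum_{j=1}^NP_j$ be the mean softmax mass on the negatives, and put $a(W)=1-\beta+\beta\pi(W)$.

**Theorem 2.** *Generically, the following holds for every $W$. If $h=2+\log(N/a(W))$ and $K\,R(h)\le r\le d$, then*
$$\|\nabla L(W)\|_F\ge c\,\varepsilon\,a(W)\,\frac rd\sqrt{T_r(W)} . \tag{5}$$
*Every stationary point has $\operatorname{rank}W\lesssim R(h)$. In this bound $h$ can be replaced by*

1. *$\log(2Nd/\gamma)$, if $0<\gamma\le1$ and $\psi=0$;*
2. *$\log(2N/(1-\beta))$, if $\beta<1$;*
3. *$\log(2N)+\mathbb E|Wx_0|^2$, in all cases. This also applies to stationary points under a constraint $\mathbb E|Wx_0|^2=\rho>0$.*

For plain InfoNCE with a subexponential batch, a stationary point can thus keep a constant fraction of the dimensions only if $\pi(W)$ is exponentially small in $d$. Even a weight decay of $d^{-100}$ rules this out in high dimension.

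Low rank also makes the landscape benign, by an argument of Burer and Monteiro (2005).

**Proposition 2.** *Let $\psi=0$. A local minimum of (4) with $\operatorname{rank}W<d_1$ is a global minimum among heads of all output dimensions. In cases 1 and 2 of Theorem 2, this generically applies to every local minimum once $d_1>K\,R(h)$.*

Collapse is therefore a property of the optimum, and widening the output does not remove it. The next theorem shows that the logarithm in Theorem 2 is the correct scale. It needs no genericity.

**Theorem 3.** *Let the augmentation be additive, meaning that $\phi_0=\phi_+$. Let $\frac\varepsilon2I\preceq A,C\preceq2I$, $\beta=1$, $\psi=0$ and $0\le\gamma\le c\varepsilon$. If a local minimum of (4) has rank $r<\min(d,d_1)$, then $\gamma>0$, $r\ge1$ and*
$$\log\frac N\gamma\le 2r\log\frac{Kd}{\varepsilon r}.$$
*In particular, all local minima have rank $\min(d,d_1)$ if $\gamma=0$ or if $\log(N/\gamma)>2d\log(K/\varepsilon)$.*

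The case $\gamma=0$ confirms the prediction of Ziyin et al. (2023) for plain InfoNCE, now for the exact loss and non-Gaussian data. Combining Theorems 2 and 3 shows how far that prediction extends.

**Corollary 1** (The collapse threshold). *Fix $\varepsilon$. Take any sequence of generic instances of Theorem 3 with $d\to\infty$, $d_1\ge d$ and $\gamma>0$, and any local minima $W$. Then*
$$\frac{\operatorname{rank}W}{d}\to0\quad\Longleftrightarrow\quad\frac{\log(N/\gamma)}{d}\to0 .$$

### 3.3 Landscape of SimCLR

SimCLR normalizes each output separately. Let $L_\tau$ be the loss (4) with $\beta=1$, $\gamma=0$, $\psi=0$ and scores
$$z_j=\frac1\tau\cos\angle(Wx_0,Wx_j),\qquad 0<\tau\le1 .$$
The scores are now bounded, so the temperature limits how far the weights can concentrate, however large the batch is. The stable rank of $W$ is $\|W\|_F^2/\|W\|^2$.

**Theorem 4.** *Generically, the following statements hold for all $N$ and $\tau$.*

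*(a) Suppose that $\mathbb E\phi_0\phi_0^T\preceq I$. A stationary point with $\delta=T_8(W)/\|W\|_F^2>0$ satisfies*
$$\operatorname{rank}W\lesssim R\big(e^{16/\tau}/(\varepsilon\delta)^2\big).$$

*(b) Suppose that $\mathbb Ee^{v\cdot\phi_0}\le2e^{|v|^2}$ for all $v$. A stationary point of stable rank $k\ge16$ satisfies*
$$\operatorname{rank}W\lesssim R\big(e^{K/(k\tau)}/(\varepsilon^2\tau)\big).$$
*Every stationary point has stable rank at most $K_\varepsilon\,d\,(\tau d)^{-1/5}$.*

*(c) Suppose that $\phi=0$ and $K_\varepsilon\log(2N)\le1/\tau\le d\le d_1$. The rank and the stable rank of every global minimizer lie between $c_\varepsilon/\tau$ and $K_\varepsilon\,d\,(\tau d)^{-1/5}$.*

At fixed temperature, part (a) leaves two possibilities. Either the exact rank is $O(d^{9/10})$, or seven directions carry all but a fraction $d^{-1/4}$ of $\|W\|_F^2$. Parts (b) and (c) identify $\tau\asymp1/d$ as the scale at which a constant fraction of the dimensions can be kept.

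## 4 Implications

### 4.1 What the Origin Misses

In the setting of Corollary 1, the Hessian at the origin is
$$S(0)=\gamma I-\frac{2N}{N+1}\operatorname{Cov}(\phi_0+\zeta_0)\prec0 .$$
Every direction is unstable, and this matrix barely changes as $N$ grows from $d$ to $e^{K_\varepsilon d}$. Over the same range, at fixed $\gamma$, the fraction of dimensions kept goes from $o(1)$ to $1$.

Symmetric examples also miss the effect. Let $\phi=0$, $A=C=I$, $d_1\ge d$ and $0<\gamma<1$. InfoNCE with weight decay is then convex in $W^TW$ and invariant under orthogonal conjugation. Averaging a minimizer over rotations gives a minimizer of full rank. Some genericity assumption is therefore necessary, and Theorem 2 shows that such full-rank solutions are destroyed by small perturbations.

### 4.2 Relevance to Training

Inequality (5) holds on the whole landscape, so it also constrains approximate stationary points. For example, let $\beta<1$ and $\psi=0$. Gradient flow satisfies $\int_0^\infty\|\nabla L\|_F^2\,dt\le L(W_0)$. From every initialization, and for $K R(\log(2N/(1-\beta)))\le r\le d$, it follows that
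$$\int_0^\infty T_r(W_t)\,dt\lesssim\frac{(d/r)^2}{\varepsilon^2(1-\beta)^2}\,L(W_0).$$
For a fixed ratio $r/d$, the factor in front of $L(W_0)$ does not depend on the dimension.

The backbone may also adapt to a limited extent. Suppose it is selected from $e^M$ fixed candidates after $A$ and $C$ are drawn. Each bad event in the proof of Theorem 1 has probability at most $e^{-r^2}$, so a union bound gives the same theorem with $R+\sqrt M$ in place of $R$. Escaping the bound with rank of order $d$ thus takes of order $d^2$ bits of adaptation.

### 4.3 How a Loss Can Avoid Collapse

For fixed $\varepsilon$, Theorem 1 says that rank of order $d$ requires $p\Lambda^2/\kappa^2\gtrsim d$ for every $p$. This can come from extremely concentrated weights, as with exponentially large batches or $\tau\asymp1/d$. It can also come from repulsive weights that are $\sqrt d$ times larger than the attractive ones.

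The unnormalized spectral contrastive loss (HaoChen et al., 2021) has access to the second route. Its weights are $\omega_{0+}=-2$ and $\omega_{01}=2\,Wx_0\cdot Wx_1$. Theorem 1 with $p=2$ gives
$$\operatorname{rank}W\lesssim R\big(1+\|W\,\mathbb E[x_0x_0^T]\,W^T\|_F^2\big),$$
which permits full rank when every output coordinate has variance of order one.

## 5 Conclusion

For a linear head on generic high-dimensional features, dimensional collapse needs neither strong augmentation nor a particular optimizer. It follows from rotation symmetry and eigenvalue repulsion. For InfoNCE with additive augmentation, it is governed by the single ratio $\log(N/\gamma)/d$.

The results have three limitations. They do not cover unrestricted joint training of the backbone. The constants are not optimized, so the bounds are scaling laws and give no numerical prediction at present-day widths. Finally, the threshold in Corollary 1 is sharp, but we do not claim that the exponent $1/5$ is.

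## References

- Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*
- Bhojanapalli, S., Boumal, N., Jain, P., and Netrapalli, P. (2018). Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. arXiv:1803.00186.
- Burer, S. and Monteiro, R. (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Program.*
- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I.*
- HaoChen, J., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS.*
- Hua, T., Wang, W., Xue, Z., Ren, S., Wang, Y., and Zhao, H. (2021). On feature decorrelation in self-supervised learning. *ICCV.*
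- Jing, L., Vincent, P., LeCun, Y., and Tian, Y. (2022). Understanding dimensional collapse in contrastive self-supervised learning. *ICLR.*
- LeCun, Y. (2022). A path towards autonomous machine intelligence. OpenReview.
- Nguyen, H. H. (2018). Random matrices: overcrowding estimates for the spectrum. arXiv:1709.06682.
- Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*
- Pumir, T., Jelassi, S., and Boumal, N. (2018). Smoothed analysis of the low-rank approach for smooth semidefinite programs. arXiv:1806.03763.
- Tian, Y. (2022). Deep contrastive learning is provably (almost) principal component analysis. arXiv:2201.12680.
- Torralba, A. and Weiss, Y. (2026). A theory of contrastive learning with natural images. arXiv:2607.07470.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
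- von Neumann, J. and Wigner, E. (1929). Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Phys. Z.*
- Ziyin, L., Lubana, E. S., Ueda, M., and Tanaka, H. (2023). What shapes the loss landscape of self-supervised learning? *ICLR.* arXiv:2210.00638.

## A Proofs

We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

- **(F1)** For an $n\times k$ standard Gaussian matrix with $n\ge k$, each of the bounds $s_{\min}\ge\sqrt n-\sqrt k-t$ and $s_{\max}\le\sqrt n+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$. A GOE matrix satisfies $\mathbb E\|Z\|\lesssim\sqrt d$ and $\Pr(\|Z\|>3\sqrt d)\le2e^{-d}$.
- **(F2)** (Sudakov.) A set of Gaussian width $w$ has a net of radius $Kw/r$ with at most $e^{r^2}$ points.
- **(F3)** (Hanson–Wright.) For a standard Gaussian vector $\eta$ and $p\ge2$, one has $\|\eta^TB\eta-\operatorname{Tr}B\|_p\lesssim\sqrt p\,\|B\|_F+p\|B\|$.

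### A.1 Proof of Proposition 1

We first treat a single shift. Overcrowding estimates of this type are due to Nguyen (2018); the Gaussian case has the following short proof.

**Lemma 1.** *Let $X=Z+S$ with $S$ fixed and symmetric. Let $64\le m\le d$ and $k=\lfloor m/8\rfloor$. The event $\mathcal E$ that $X$ has at least $m$ eigenvalues in $[-t,t]$ satisfies*
$$\Pr(\mathcal E)\le2\,(75\,t\sqrt d/m)^{k^2}.$$

*Proof.* Let $\Pi$ be the spectral projection of $X$ for $[-t,t]$. Let $J$ be the range of an independent $d\times2k$ Gaussian matrix $H$. Given $X\in\mathcal E$, (F1) with deviation $2$ shows that $s_{\min}(\Pi H)\ge\sqrt m/4$ and $\|H\|\le2\sqrt d$ with probability at least $1/2$. In that case
$$|y|\le8\sqrt{d/m}\;|\Pi y|\qquad\text{for all }y\in J. \tag{6}$$
By Fubini's theorem, there is a deterministic $J$ for which (6) has probability at least $\Pr(\mathcal E)/2$. By orthogonal invariance of $Z$, we may take $J$ to be spanned by the first $2k$ coordinates. Let $J_1$ be the span of the first $k$.

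The space $\{v\perp J_1:Xv\in J\}$ has dimension at least $(d-k)-(d-2k)=k$. It depends only on the principal minor of $X$ on $J_1^\perp$. As a measurable function of that minor, choose a $d\times k$ matrix $V$ with orthonormal columns in this space.

If (6) holds, each column $v$ satisfies $|Xv|\le8\sqrt{d/m}\,|\Pi Xv|\le8t\sqrt{d/m}$. The first $k$ rows of $XV$ then have Frobenius norm at most $b=8t\sqrt{kd/m}$.

Conditionally on the minor, these $k^2$ entries are independent Gaussians of variance $1/2$. Bounding their density by its maximum and multiplying by the volume of a ball, the probability that their norm is at most $b$ is at most $(\sqrt{2e}\,b/k)^{k^2}$. Since $k\ge m/16$, the claim follows. $\square$

*Proof of the proposition.* Put $m=\lceil r/2\rceil$ and $t=c_0r/\sqrt d$. Choose $c_0$ so small that the bound of Lemma 1 is at most $e^{-2r^2}$. Take the net of radius $\ell=Kw/r$ given by (F2). With probability at least $1-e^{-r^2}$, there is no net point $S_0$ for which $Z+S_0$ has $m$ eigenvalues in $[-t,t]$.

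Suppose that $Z+S$ has $r$ eigenvalues in $[-t/2,t/2]$, and choose a net point with $\|S-S_0\|_F\le\ell$. Intersect the span of the corresponding eigenvectors with the orthogonal complement of the top $\lfloor r/2\rfloor$ singular vectors of $S-S_0$. The intersection has dimension at least $m$, and its unit vectors satisfy
$$|(Z+S_0)v|\le t/2+\ell\sqrt{2/r}\le t .$$
The last inequality holds because $r^{5/2}$ is at least a large multiple of $w\sqrt d$. The min-max principle for $(Z+S_0)^2$ now gives a contradiction. $\square$

### A.2 Proof of Theorem 1

By homogeneity, take $\Lambda=1$, so that $\kappa\le4$. If $K$ is large, the hypothesis $KR(p/\kappa^2)\le d$ forces $p\le d$ and $\kappa\ge4/d$. We work on the event $\|Z_A\|,\|Z_C\|\le3\sqrt d$, which fails with probability at most $4e^{-d}$.

**Step 1: decomposition.** Write $x_i=\phi_i+g_i$. The matrix $\mathbb Eg_ig_j^T$ equals $A+C$ if $i=j$, equals $A$ if $\{i,j\}=\{0,+\}$, and vanishes otherwise. Hence
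$$S=\kappa_AA+\kappa_CC+\gamma I+\Phi+\Delta,$$
where $\kappa_C=\sum_i\mathbb E\omega_{ii}$, $\kappa_A=\kappa_C+2\mathbb E\omega_{0+}$, and
$$\Phi=\sum_{i,j}\mathbb E[\omega_{ij}\phi_i\phi_j^T],\qquad \Delta=\sum_{i,j}\mathbb E\big[\omega_{ij}(\phi_ig_j^T+g_i\phi_j^T+g_ig_j^T-\mathbb Eg_ig_j^T)\big].$$
Note that $|\kappa_A|,|\kappa_C|\le5$ and $(\kappa_A^2+\kappa_C^2)^{1/2}\ge\kappa/2$.

For a fixed matrix $O$ with $\|O\|\le1$, conditioning on the features gives $\|\phi_i^TOg_j\|_p\lesssim\sqrt{pd}$. By (F3),
$$\|g_i^TOg_j-\mathbb Eg_i^TOg_j\|_p\lesssim\sqrt{pd}+p\lesssim\sqrt{pd}.$$
Hölder's inequality and duality bound the nuclear norm: $\|\Delta\|_*\le K_1\sqrt{pd}$.

**Step 2: the reachable set is thin.** In $\Phi$ we may replace each $\omega_{ij}$ by its conditional expectation given $(\phi_0,\phi_+,\phi_1)$. This does not increase its norm. So $\Phi$ belongs to the set $\mathcal F_p$ of all matrices $\sum\mathbb E[\omega_{ij}\phi_i\phi_j^T]$ whose weights are symmetric in $i,j$, are functions of the features, and satisfy $\|\omega_{ij}\|_{p/(p-1)}\le1$. This set does not depend on $A$ or $C$.

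For fixed features, $\phi_i^TZ\phi_j$ is a centered Gaussian of variance at most $d^2$. Hölder's inequality, Jensen's inequality and Fubini's theorem give
$$\mathbb E_Z\sup_{\Phi\in\mathcal F_p}\langle Z,\Phi\rangle\le\sum_{i,j}\big(\mathbb E\,\mathbb E_Z|\phi_i^TZ\phi_j|^p\big)^{1/p}\le9\sqrt p\,d .$$
Let $\mathcal S_p$ be the sum of $\mathcal F_p$ and the ball of symmetric matrices of nuclear norm at most $(K_1+5)\sqrt{pd}$. Since $\mathbb E\|Z\|\lesssim\sqrt d$, the deterministic set $\mathcal S_p$ has width $\lesssim\sqrt p\,d$.

**Step 3: the three scalars.** We have $\|S-\gamma I\|\le9\,\||x_0|^2\|_p\le K_2d$. If $|\gamma|>(K_2+4)d$, all eigenvalues of $S$ exceed $4$ in modulus and (2) is immediate.

Otherwise, round $(\kappa_A,\kappa_C,\gamma)$ to the nearest point $(\hat\kappa_A,\hat\kappa_C,\hat\gamma)$ of the grid $d^{-1}\mathbb Z^3$. Only $O(d^4)$ grid points can occur. The rounding error has nuclear norm at most $5$, and $\lambda=(\hat\kappa_A^2+\hat\kappa_C^2)^{1/2}$ lies in $[\kappa/4,8]$. Thus
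$$\frac{6\sqrt d}{\varepsilon\lambda}\,S\ \in\ \frac{\hat\kappa_AZ_A+\hat\kappa_CZ_C}{\lambda}+\frac{6\sqrt d}{\varepsilon\lambda}\big(\hat\kappa_A\bar A+\hat\kappa_C\bar C+\hat\gamma I+\mathcal S_p\big).$$
For a fixed grid point, the first term on the right is GOE. The second is a deterministic set whose width $w$ satisfies
$$(w\sqrt d)^{2/5}\lesssim\big(\sqrt p\,d^2/(\varepsilon\lambda)\big)^{2/5}=R(p/\lambda^2).$$

Apply Proposition 1 to every such grid point with $0<\lambda\le8$, every $2\le p\le d$, and every $r$ with $K_3R(p/\lambda^2)\le r\le d$. There are $O(d^6)$ cases, and each has $r\ge K_3d^{4/5}/2$. If $K_3$ is large, the total failure probability is at most $e^{-d}$. This completes the definition of the generic event.

**Step 4: conclusion.** On this event, $S$ has fewer than $r$ eigenvalues of modulus at most $t=c\varepsilon\kappa r/d$. Let $\Pi$ be their spectral projection. Since $W\Pi$ has rank less than $r$, the Eckart–Young theorem gives
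$$\|WS\|_F\ge t\,\|W-W\Pi\|_F\ge t\sqrt{T_r(W)} .$$
For the rank bound, take $r=\lceil KR(p/\kappa^2)\rceil$. If this exceeds $d$, the bound is trivial. $\square$

### A.3 Proof of Theorem 2

Put $q=NP_1$, so that $0\le q\le N$ and $\mathbb Eq=\pi$. Differentiating (4) and using exchangeability of the negatives gives $\nabla L=WS$, where
$$S=\mathbb E\big[(1-\beta+\beta q)(x_0-x_+)^{\otimes2}-\beta q\,(x_0-x_1)^{\otimes2}+\mu\,x_0^{\otimes 2}\big]+\gamma I . \tag{7}$$
Here $y^{\otimes2}=yy^T$ and $\mu=2\psi'(\mathbb E|Wx_0|^2)$. Under a norm constraint, $\mu$ also includes the Lagrange multiplier.

This has the form (1), with $\kappa=a+|2(1-\beta)+\mu|$. Since $1-\beta\le a$, we have $|\mu|\le2\kappa$. The variable $1-\beta+\beta q$ lies in $[0,N]$ and has mean $a$. For $p=\lceil h\rceil$, inequality (3) gives $\Lambda\le ea+|\mu|\lesssim\kappa$. Theorem 1 now yields (5) and the rank bound. It remains to bound $a$ from below.

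1. At a nonzero stationary point, some unit vector $v$ has $Sv=0$. By (7),
$$\gamma\le\mathbb E\big[\beta q\,|x_0-x_1|^2\big]\lesssim d\,\|\beta q\|_2\le d\sqrt{Na}.$$
Hence $N/a\lesssim(Nd/\gamma)^2$.
2. We have $a\ge1-\beta$.
3. All scores are nonpositive, so $\sum_{j=1}^NP_j\ge e^{z_1}/(e^{z_+}+e^{z_1})\ge e^{z_1}/2$. Also $\mathbb Ez_1\ge-\mathbb E|Wx_0|^2$. Jensen's inequality gives $a\ge\pi\ge\frac12\exp(-\mathbb E|Wx_0|^2)$. $\square$

### A.4 Proof of Proposition 2

The scores are linear in $G=W^TW$. Hence $L=F(G)$, where $F$ is convex and $\nabla F=S/2$.

If $\operatorname{rank}W<d_1$, choose a unit vector $u$ with $W^Tu=0$. The head $W+tuv^T$ has Gram matrix $G+t^2vv^T$, so local minimality gives $S\succeq0$. Stationarity gives $GS=0$. For every $G'\succeq0$, it follows that
$$F(G')\ge F(G)+\tfrac12\langle S,G'\rangle\ge F(G).\qquad\square$$

### A.5 Proof of Theorem 3

We need a small-ball estimate, which is used again in A.6.

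**Lemma 2.** *Let $x$ be the sum of a Gaussian vector with covariance $\succeq\varepsilon I$ and an independent random vector. For all $\lambda\ge0$ and all integers $m,p\ge1$,*
$$\mathbb Ee^{-\lambda|Wx|^2}\le\Big(1+\frac{2\lambda\varepsilon T_m(W)}m\Big)^{-m/2},\qquad\big\||Wx|^{-2}\big\|_p\le\frac2{\varepsilon T_{4p}(W)} .$$

*Proof.* Split off an independent $\mathcal N(0,\varepsilon I)$ summand and condition on the rest. A shift only decreases the Gaussian integral, so the Laplace transform is at most $\prod_i(1+2\lambda\varepsilon s_i^2)^{-1/2}$.

Group the indices by their residue modulo $m$. Each group has $\sum s_i^2\ge\sum_{j\ge1}s_{jm}^2\ge T_m/m$. Applying $\prod(1+b_i)\ge1+\sum b_i$ within each group proves the first bound.

Its right side is the Laplace transform of $\varepsilon T_m\chi_m^2/m$, and negative moments are positive mixtures of Laplace transforms. For $m=4p$ we have $\mathbb E(\chi_m^2)^{-p}=\prod_{j=1}^p(m-2j)^{-1}\le(2/m)^p$. This proves the second bound. $\square$

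**Step 1: a missing direction forces $\pi$ to be small.** As in A.4, $S\succeq0$. Since $r<d$, there is a unit vector $v$ with $WCv=0$. Write $\hat x_j=\phi_j+\zeta_j$.

The Gaussian variables $v\cdot\xi_j$ are independent of all the $W\xi_j$. They are therefore jointly independent of $q$ and the $\hat x_j$. Their contributions to (7) cancel, leaving
$$0\le v^TSv=\gamma-\mathbb E\big[q\,(v\cdot(\hat x_0-\hat x_1))^2\big].$$
Condition on $\phi_1$, on $\zeta_1+\xi_1$, and on all variables belonging to the other samples. This fixes $q$ and $\hat x_0$. The conditional covariance of $\zeta_1$ is $(A^{-1}+C^{-1})^{-1}\succeq\frac\varepsilon4I$. Hence
$$\gamma\ge\varepsilon\pi/4 . \tag{8}$$
In particular $\gamma>0$. Also $r\ge1$, because $\pi(0)\ge1/2$ and $\gamma\le c\varepsilon$.

**Step 2: low rank forces $\pi$ to be large.** Let $y_j\in\mathbb R^r$ be the coordinates of $x_j$ along the right singular vectors of $W$ with nonzero singular value. Partition $\mathbb R^r$ into cubes of side $\ell=\sqrt{\varepsilon/1000}$. By comparing volumes, at most $M=(Kd/(\varepsilon r))^{r/2}$ cubes meet the ball of radius $\sqrt{50d}$.

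Each of the following events has probability at most $1/10$:

- $y_0$ lies outside this ball, because $\mathbb E|x_0|^2\le5d$;
- $y_0$ lies in the ball, in a cube of probability less than $1/(10M)$;
- $|W(x_0-x_+)|^2\le\ell^2\|W\|_F^2$, by Lemma 2 applied to $\xi_0-\xi_+$ with $m=1$ and $\lambda=1/(\ell^2\|W\|_F^2)$.

Suppose none of them occurs. With conditional probability at least $c\min(1,N/M)$, some negative falls in the cube of $y_0$. That negative satisfies $|W(x_0-x_j)|^2\le\ell^2\|W\|_F^2$. So $z_j\ge z_+$, and the negatives carry at least half of the softmax mass. Thus $\pi\gtrsim\min(1,N/M)$.

If $\gamma/\varepsilon$ is small enough, (8) forces $N<M$, and then $N/\gamma\lesssim M/\varepsilon$. Taking logarithms and enlarging $K$ gives the stated inequality. Its right side is increasing in $r\le d$, which gives the last assertion. $\square$

### A.6 Proof of Theorem 4

We only need to differentiate at heads of rank at least $8$. Put $u_j=1/|Wx_j|$. The gradient of $\tau z_j$ has norm at most $u_0|x_0|+u_j|x_j|$. By Lemma 2, this is bounded in $L^2$ locally uniformly in $W$, so we may differentiate under the expectation. With $\varrho=NP_1/\pi$,
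$$\nabla L_\tau=\frac\pi\tau\,W\,\mathbb E[\varrho\,(M_1-M_+)],$$
$$M_j=u_0u_j(x_0x_j^T+x_jx_0^T)-\tau z_j\,(u_0^2x_0x_0^T+u_j^2x_jx_j^T).$$
The expectation has the form (1), with $|\omega_{ij}|\le2\varrho\,u_iu_j$ and $\omega_{0+}=-\varrho\,u_0u_+$. Since $(N+1)P_1\in[e^{-2/\tau},e^{2/\tau}]$, we have
$$\mathbb E\varrho=1,\qquad e^{-4/\tau}\le\varrho\le e^{4/\tau}.$$
By scale invariance, we take $\|W\|_F=1$ in parts (a) and (b).

**(a)** Take $p=2$. Lemma 2 gives $\Lambda\le4e^{4/\tau}/(\varepsilon\delta)$. Jensen's inequality and Cauchy–Schwarz give
$$\kappa\ge e^{-4/\tau}\,\mathbb Eu_0u_+\ge\frac{e^{-4/\tau}}{\mathbb E|Wx_0|^2}\ge\frac{e^{-4/\tau}}5 .$$
Theorem 1 gives the claim.

**(b)** Take $p=\min(\lfloor k/8\rfloor,\lceil2/\tau\rceil)\ge2$. Since $\|W\|^2=1/k$, we have $T_{4p}\ge1/2$. Lemma 2 gives $\|u_0^2\|_p\le4/\varepsilon$.

The hypothesis implies $\mathbb Ee^{v\cdot x_0}\le2e^{3|v|^2}$. For an independent standard Gaussian vector $\eta$ and $\lambda=k/24$,
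$$\mathbb Ee^{\lambda|Wx_0|^2}=\mathbb Ee^{\sqrt{2\lambda}\,\eta\cdot Wx_0}\le2\,\mathbb Ee^{6\lambda|W^T\eta|^2}\le2e^{12\lambda}.$$
Hence $\||Wx_0|^2\|_p\lesssim1+p/k\lesssim1$. Hölder's inequality gives
$$\Lambda\le2\,\|\varrho\|_{p/(p-2)}\,\|u_0^2\|_p\lesssim e^{8/(p\tau)}/\varepsilon .$$
Jensen's inequality for the probability density $\varrho$, followed by Hölder's inequality and (3), gives
$$\kappa\ge\mathbb E[\varrho\,u_0u_+]\ge\frac1{\mathbb E[\varrho\,|Wx_0||Wx_+|]}\gtrsim e^{-4/(p\tau)} .$$
Now $p\le3/\tau$ and $1/(p\tau)\le\frac12+16/(k\tau)$, so Theorem 1 gives the rank bound.

If $k\ge\max(16,1/\tau)$, the bound on the stable rank follows from $k\le\operatorname{rank}W$. Otherwise $k\le\min(d,16/\tau)\le2d\,(\tau d)^{-1/5}$.

**(c)** First consider the identity head, padded with zero rows. By (F3), outside an event of probability $Ke^{-c_\varepsilon d}$, we have $\tau z_+\ge\varepsilon/10$ and $\tau z_1\le\varepsilon/20$. Using $\log(1+\sum b_j)\le\sum\log(1+b_j)$ and $1/\tau\le d$,
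$$\min L_\tau\le N\Big(e^{-\varepsilon/(20\tau)}+Ke^{-c_\varepsilon d}(1+2/\tau)\Big)\le K_\varepsilon Ne^{-c_\varepsilon/\tau}. \tag{9}$$

Next let $W$ have stable rank $k$, scaled so that $\|W\|=1$, and let $v$ be a top right singular vector. Since $C\succeq\frac\varepsilon2vv^T$, we can write $x_i=x_i'+t_iv$ for $i\in\{0,+,1\}$. The $t_i\sim\mathcal N(0,\varepsilon/2)$ are independent of each other and of the $x_i'$.

We have $\mathbb E|Wx_i'|^2\le4k$. With probability at least $1/2$, all three norms $|Wx_i'|$ are therefore at most $5\sqrt k$. Independently, with probability at least $e^{-Kk/\varepsilon}$, each of $t_0$, $t_1$ and $-t_+$ exceeds $10\sqrt k$.

When both events occur, $Wx_0$, $Wx_1$ and $-Wx_+$ lie within $30^\circ$ of $Wv$. Then $z_1>0>z_+$, and the batch loss is at least $\log2$. The batch loss is always nonnegative, so $L_\tau(W)\gtrsim e^{-Kk/\varepsilon}$.

Compare this with (9). When $1/\tau\ge K_\varepsilon\log(2N)$ with $K_\varepsilon$ large enough, every minimizer has $k\ge c_\varepsilon/\tau\ge16$. It is therefore a stationary point to which (b) applies, with $e^{K/(k\tau)}\le K_\varepsilon$. This gives the upper bound. $\square$
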